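\documentclass[journal, a4paper, twoside]{IEEEtran}
\usepackage[margin=0.73 in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\C}{\mathcal{C}}

\title{Nonlinear Placement for Demand Private Linear Function Retrieval with Small Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Namboodiri and Rajan showed that demand private coded caching with $K$ users and $N$ files attains the cut-set rate $N(1-M)$ for cache memory $M\le \frac{1}{K(N-1)+1}$. We ask how far this extends when a user may request any linear combination of the files over $\F_q$. With linear placement and arbitrary delivery, we show that the cut-set rate is achievable exactly up to the same memory. We then construct nonlinear placements that attain it up to memory $\frac{1-o(1)}{K}$, for fixed $q$ and $N$ as $K\to\infty$. This range is asymptotically the best possible for any scheme, and it exceeds the linear range by a factor tending to $N-1$. Over $\F_2$, nonlinear placement is strictly better for every $N\ge3$ and $K\ge2$. For three files over $\F_2$ it reaches memory $\frac1{K+2}$, which is optimal among private schemes that meet the cut-set bound exactly at a finite file size, apart from keys and headers.
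\end{abstract}

\section{Introduction}

Coded caching \cite{MN} uses the memories of the users to reduce the load on a shared link. When these memories are small, it helps to store combinations of different files \cite{CFL}. Namboodiri and Rajan \cite{NR} carried this idea over to systems in which the demands must remain private. Their scheme meets the cut-set bound $R\ge N(1-M)$ for $M\le1/L$, where throughout this paper
$$L\triangleq K(N-1)+1 .$$
For requests of single files and $N\le K$, Lu \textit{et al.} \cite{LLK} extended the range to $M\le 1/(K+1)$ and gave a converse showing that it ends there.

Less is known when users request linear combinations of the files. This problem, linear function retrieval (LFR), was introduced by Wan \textit{et al.} \cite{Wan}, who solved it for uncoded placement. Yan and Tuninetti \cite{YT} studied it under demand privacy. Their scheme is one of those compared in \cite{NR}. It serves all linear demands, but stays strictly above the cut-set line for every $M>0$. Ma and Tuninetti \cite{MT} list the extension of results on coded placement from file retrieval to LFR as an open question.

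In this work, we study the range of memories on which private LFR meets the cut-set bound. The value $1/L$ of \cite{NR} turns out to be the exact limit of linear placement. It is not the limit of the problem: for fixed $q$ and $N$ and many users, caches that store polynomial functions of the files reach $(1-o(1))/K$. Linear codes are known to be insufficient for specially constructed networks and index coding problems \cite{DFZ,LS}. Here they are insufficient in a standard symmetric caching model, and the nonlinear schemes that beat them have exactly the optimal rate.

\section{Preliminaries}

A server stores a library $\W=(W_1,\dots,W_N)$ of independent files, each uniform on $\F_q^F$, and serves $K$ users over an error-free broadcast link. We assume $N,K\ge2$. The server has private randomness $P$, independent of the library and the demands. The cache $Z_k$ of user $k$ is a function of $(\W,P)$ of length $MF$ symbols.

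User $k$ requests $d_k\cdot\W=\sum_n d_{k,n}W_n$, where the $d_k$ are independent and uniform on $\F_q^N\setminus\{0\}$. For the demand vector $\mathbf d$, the server broadcasts a function $X=X^{\mathbf d}$ of $(\W,P,\mathbf d)$ of length $RF$ symbols. For every $k$ we require
\begin{align}
H(d_k\cdot\W\mid Z_k,d_k,X)&=0, \label{dec}\\
I\big((d_j)_{j\ne k}\,;\,d_k,Z_k,X\mid \W\big)&=0. \label{priv}
\end{align}
These are the constraints of \cite{NR}, with linear demands as in \cite{YT}. In the non-private problem, \eqref{priv} is dropped and the users may be told $\mathbf d$.

A pair $(M,R)$ is achievable if it is a limit of the pairs of such schemes. The placement is \emph{linear} if, for each value of $P$, every $Z_k$ is an affine function of $\W$ over $\F_q$. This puts no restriction on the delivery or the decoders.

\begin{defn}[\textbf{Threshold}]
$M^{p*}$ is the largest $M\le1$ for which $(M,N(1-M))$ is achievable with privacy, and $M^p_{\rm lin}$ is the same quantity under linear placement. For $K\ge N$, their non-private counterparts are $M^*$ and $M_{\rm lin}$.
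\end{defn}

The cut-set bound holds in all these cases (Lemma \ref{tool}). By memory sharing with $(0,N)$, the optimal rate is therefore $N(1-M)$ for all $M$ up to the threshold, and it is larger beyond the threshold.

\begin{defn}[\textbf{Exact Scheme}]
An exact scheme with memory $M$ has $Z_k=(S_k,Z_k')$ and $X=(B,X')$. The key $S_k$ is a function of $P$, and the header $B$ is a function of $(P,\mathbf d)$. The payload $Z'_k$ is a function of $(S_k,\W)$ with $MF$ symbols, and the payload $X'$ is a function of $(B,\W)$ with exactly $N(1-M)F$ symbols.
\end{defn}

An exact scheme is private if and only if $(d_k,S_k,B)$ is independent of the other demands for every $k$. It can thus be run on many blocks with the same keys and header, whose cost then vanishes. So $(M,N(1-M))$ is achievable.

We recall the two closest results. Both concern requests for single files, and neither is used in our proofs.

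\begin{thm}(Theorem 4 in \cite{NR})
For file requests under \eqref{dec} and \eqref{priv}, the optimal rate is $N(1-M)$ for $M\le1/L$.
\end{thm}

\begin{thm}(Theorems 3 and 4 in \cite{LLK})
For file requests and $N\le K$, with \eqref{priv} not conditioned on $\W$, the optimal rate equals $N(1-M)$ if and only if $M\le 1/(K+1)$, where $M\le1$.
\end{thm}

Our contributions for LFR are the following.
\begin{itemize}
\item Under linear placement the threshold is exactly $1/L$. This also holds without privacy when $K\ge2N+2$ (Theorem \ref{linear}).
\item Under arbitrary placement the threshold is $(1-o(1))/K$ for fixed $q$ and $N$, with or without privacy. For fixed $q$, it is already at least $1/(10K)$ once $K$ exceeds a bound of the form $N^{O(\log\log N)}$ (Theorem \ref{main}).
\item For $N\ge3$, exact private schemes have $M\le1/(K+2)$. This value is approached when $q=2$ and $N=3$ (Theorem \ref{exact}).
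\end{itemize}

Our schemes cache one sum over the files, as in \cite{CFL,NR}, and hide the demands with additive keys, as in \cite{YT}. They also use the classical Cartier operators (see \cite{AS}), which we now recall.

Let $Q$ be a power of $q$, and consider polynomials in $\omega=(\omega_1,\dots,\omega_v)$ over a finite extension of $\F_q$. For $\kappa\in\{0,\dots,Q-1\}^v$, put
$$\C_\kappa\Big(\sum_i f_i\omega^i\Big)=\sum_i f_{\kappa+Qi}^{1/Q}\,\omega^i .$$
This map is $\F_q$-linear. Since $f=\sum_\kappa\omega^\kappa\C_\kappa(f)^Q$, and such a decomposition is unique,
\begin{equation}
\C_\kappa(fg^Q)=\C_\kappa(f)\,g,\qquad
\C_\kappa\Big(\sum_{\kappa'}b_{\kappa'}^Q\omega^{\kappa'}\Big)=b_\kappa \label{cartier}
\end{equation}
for polynomials $f,g$ and constants $b_{\kappa'}$, where $\kappa'$ ranges over $\{0,\dots,Q-1\}^v$.

For $m\ge1$, let $\mathcal X$ be the space of polynomials of degree at most $m-1$ in each variable. Let $\mathcal P_s$ be the space of those of degree at most $Q-1+s(m-1)$ in each variable. Then $\mathcal P_s\mathcal X\subseteq\mathcal P_{s+1}$ and $\C_\kappa(\mathcal P_Q)\subseteq\mathcal X$. Moreover,
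\begin{equation}
\dim\mathcal P_s/\dim\mathcal X\to s^v\quad\text{as }m\to\infty. \label{dims}
\end{equation}

Section \ref{results} contains the schemes and the lower bounds, and Section \ref{examples} gives examples.

\section{Main Results}
\label{results}

Put $v_j=\lceil\log_{q^j}K\rceil$ for $j\ge1$, and
$$\sigma(r)=\sum_{j=1}^{r-1}\ \sum_{s=1}^{q^j-1}s^{v_j},\qquad \sigma(1)=0 .$$

\begin{lem}
\label{scheme}
Let $r_1,\dots,r_t$ be positive integers with sum $N-1$. There are exact private schemes whose memory tends to
\begin{equation}
M=\Big(1+tK+\sum_{i=1}^t\sigma(r_i)\Big)^{-1}. \label{memory}
\end{equation}
If every $r_i$ equals $1$, the placement is linear and $M=1/L$.
\end{lem}

The idea is as follows. By \eqref{cartier}, the polynomial $(\sum_k b_k^Q\omega^{\kappa_k})\,\xi^Q$ contains the $K$ products $b_k\xi$ separately. We build it by multiplying by $\xi$ a total of $Q$ times. The results of the first $Q-1$ steps have only $o(K)$ times the length of $\xi$. The last step is long, but it can be shared among several such products.

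\begin{proof}
Let $\E=\F_{q^N}$, with basis $\theta_1,\dots,\theta_N$ over $\F_q$. We group the file symbols $\F_q$-linearly into elements of $\E$.

Split $\{1,\dots,N-1\}$ into intervals of lengths $r_1,\dots,r_t$. For $i$ in an interval $I$, put $Q_i=q^{\,i-\min I}$. Call $i$ \emph{twisted} if $Q_i>1$.

Let $\ell$ be a perfect $v_j$-th power for all $1\le j\le N$. With a twisted index $i$, say $Q_i=q^j$, we associate the spaces $\mathcal X$ and $\mathcal P_s$ over $\E$ for $Q=Q_i$, $v=v_j$ and $m=\ell^{1/v}$. In all formulas belonging to $i$, we identify $\E^\ell$ with $\mathcal X$ by a fixed $\E$-linear bijection. Since $Q_i^{v}\ge K$, we can give the users distinct exponents $\kappa_{i,k}\in\{0,\dots,Q_i-1\}^v$. Write $\C_{i,k}$ for the corresponding Cartier operators.

\subsection{Placement Phase}
File $W_n$ consists of the following subfiles:
\begin{itemize}
\item $x_n\in\E^\ell$;
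\item $y_{n,i,s}\in\mathcal P_s$, for each twisted $i$ and $1\le s<Q_i$;
\item $z_{n,I,k}\in\E^\ell$, for each interval $I$ and user $k$.
\end{itemize}
For $0\le i<N$, put $\xi_i=\sum_n\theta_n^{q^i}x_n$. For twisted $i$, put
$$Y_{i,s}=\sum_n\theta_n^{q^i}y_{n,i,s},\qquad G_i=\sum_{s=1}^{Q_i-1}Y_{i,s}\,\xi_i^{Q_i-s}.$$
Note that $G_i\in\mathcal P_{Q_i}$. Write $\theta_{n,I}=\theta_n^{q^{\min I}}$. The keys $S_k\in\E^{N-1}$ are independent and uniform. User $k$ stores $S_k$ and
\begin{align}
Z_k'={}&\xi_0+\sum_{i=1}^{N-1}S_{k,i}\xi_i+\sum_I\sum_n\theta_{n,I}z_{n,I,k}\nonumber\\
&+\sum_{i\text{ twisted}}\C_{i,k}(G_i)\ \in\ \E^\ell. \label{cache}
\end{align}
If no index is twisted, this is linear in the library.

\subsection{Delivery Phase}
The trace form of $\E$ over $\F_q$ is nondegenerate. So there is a unique $\gamma_k\in\E\setminus\{0\}$ with $d_{k,n}=\mathrm{Tr}(\gamma_k\theta_n)$ for all $n$. It satisfies
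\begin{equation}
\sum_n d_{k,n}x_n=\sum_{i=0}^{N-1}\gamma_k^{q^i}\xi_i. \label{trace}
\end{equation}
The header $B$ consists of the elements
$$b_{k,i}=\gamma_k^{q^i-1}-S_{k,i},\qquad k\in[K],\ 1\le i<N.$$
For each twisted $i$, the server starts from $h_{i,0}=\sum_k b_{k,i}^{Q_i}\omega^{\kappa_{i,k}}\in\mathcal P_0$. For $s=1,\dots,Q_i-1$ in turn, it computes
\begin{align*}
\bar y_{n,i,s}&=y_{n,i,s}-h_{i,s-1}x_n,\qquad n\in[N],\\
h_{i,s}&=-\sum_n\theta_n^{q^i}\bar y_{n,i,s}\ \in\ \mathcal P_s .
\end{align*}
Define $\F_q$-linear maps on $\E^\ell$ by
$$\Phi_{i,k}(x)=\begin{cases}\C_{i,k}(h_{i,Q_i-1}\,x)&\text{if $i$ is twisted},\\ b_{k,i}\,x&\text{otherwise}.\end{cases}$$
The server transmits $B$, all the $\bar y_{n,i,s}$, and all the
$$\bar z_{n,I,k}=z_{n,I,k}-\sum_{i\in I}\Phi_{i,k}(x_n).$$

\subsection{Decodability}
Let $i\in I$ be twisted. By construction, $h_{i,s}=h_{i,s-1}\xi_i-Y_{i,s}$. Iterating gives
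$$h_{i,Q_i-1}\,\xi_i=h_{i,0}\,\xi_i^{Q_i}-G_i .$$
Since $\theta_{n,I}^{Q_i}=\theta_n^{q^i}$, two applications of \eqref{cartier} yield
\begin{align*}
\sum_n\theta_{n,I}\Phi_{i,k}(x_n)&=\C_{i,k}(h_{i,Q_i-1}\,\xi_i)\\
&=b_{k,i}\xi_i-\C_{i,k}(G_i).
\end{align*}
For $i=\min I$, the left side is simply $b_{k,i}\xi_i$. Hence user $k$ can compute
\begin{align*}
Z_k'-\sum_I\sum_n\theta_{n,I}\bar z_{n,I,k}&=\xi_0+\sum_{i=1}^{N-1}(S_{k,i}+b_{k,i})\xi_i\\
&=\gamma_k^{-1}\sum_n d_{k,n}x_n,
\end{align*}
where the last step is \eqref{trace}.

Every other subfile $w_n$ was transmitted in the form $\bar w_n=w_n-\Psi(x_n)$. The map $\Psi$ is $\F_q$-linear and is the same for all $n$. All users know it, because the $h_{i,s}$ can be computed from the broadcast. So user $k$ also obtains
\begin{equation}
\sum_n d_{k,n}w_n=\sum_n d_{k,n}\bar w_n+\Psi\Big(\sum_n d_{k,n}x_n\Big). \label{rest}
\end{equation}

\subsection{Privacy and Rate Calculation}
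The broadcast is a function of $(B,\W)$. For every $\mathbf d$, the rows $(b_{j,i})_i$ with $j\ne k$ are uniform and independent of $S_k$ and of row $k$. This proves \eqref{priv}.

The cache payload has $\ell$ symbols of $\E$, and the broadcast payload has $\ell$ fewer symbols per file than the library. So the scheme is exact. By \eqref{dims}, the file length divided by $\ell$ tends to $1+tK+\sum_i\sigma(r_i)$ as $\ell\to\infty$.
\end{proof}

\begin{rem}
The same privacy argument applies to any set of colluding users. Our schemes therefore also satisfy the stronger constraint of \cite{YT}.
\end{rem}

\subsection{A Scheme for Many Files}
With $t=1$, Lemma \ref{scheme} uses exponents as large as $q^{N-2}$, and so needs very many users. The next scheme uses one exponent of order $\log N$.

\begin{lem}
\label{scheme2}
Let $N\ge3$, $u=\lceil\log_2N\rceil$ and $K\ge(qu)^{(q+2)u}$. There is an exact private scheme with $M\ge1/(10K)$.
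\end{lem}

\begin{proof}
Choose a power $Q$ of $q$ with $u\le Q<qu$, and put $v=u+Q$. Then $K\ge Q^{u+v}$. The spaces $\mathcal X$ and $\mathcal P_s$ are now taken over $\F_q$. Label the files by distinct vectors $n\in\{0,1\}^u$, and put $J_s=\{0,\dots,2Q-1-s\}^u$.

Divide the users into at most $2K/Q^{u+v}$ groups of at most $Q^{u+v}$ users each. Within a group, label the users by distinct pairs $(\lambda,\kappa)\in J_Q\times\{0,\dots,Q-1\}^v$. Each file has one subfile $x_n\in\mathcal X$, common to all groups. For each group it also has subfiles $y_{n,s}(i)\in\mathcal P_s$, where $1\le s\le Q$ and $i\in J_{s-1}$. We describe the scheme for one group.

\emph{Placement.} Define $(Dh)(i)=\sum_n x_nh(i+n)$. This operator takes polynomial-valued functions on $J_{s-1}$ to such functions on $J_s$. Put
$$Y_s(i)=\sum_n y_{n,s}(i+n)\ \ (i\in J_s),\qquad G=\sum_{s=1}^QD^{Q-s}Y_s .$$
User $k=(\lambda,\kappa)$ stores an independent uniform key $S_k\in\F_q^N$ and
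$$Z_k'=\C_\kappa(G(\lambda))+\sum_nS_{k,n}x_n\ \in\ \mathcal X.$$

\emph{Delivery.} The header consists of the vectors $b_k=d_k-S_k$. Each point of $J_0$ is uniquely of the form $\lambda+Qn$ with $\lambda\in J_Q$ and $n\in\{0,1\}^u$. Set
$$h_0(\lambda+Qn)=\sum_\kappa b_{(\lambda,\kappa),n}\,\omega^\kappa,$$
with zero coefficients for unused labels. For $s=1,\dots,Q$, the server transmits all the
$$\bar y_{n,s}(i)=y_{n,s}(i)-h_{s-1}(i)\,x_n,\qquad i\in J_{s-1},$$
and sets $h_s(i)=-\sum_n\bar y_{n,s}(i+n)$ for $i\in J_s$.

\emph{Decodability.} We have $h_s=Dh_{s-1}-Y_s$, so $h_Q=D^Qh_0-G$. The summands of $D$ commute and $Q$ is a power of the characteristic. Hence
$$(D^Qh_0)(\lambda)=\sum_nx_n^Q\,h_0(\lambda+Qn).$$
By \eqref{cartier}, $Z_k'+\C_\kappa(h_Q(\lambda))=\sum_nd_{k,n}x_n$. The other subfiles follow from \eqref{rest}. Privacy and exactness hold as in Lemma \ref{scheme}.

\emph{Memory.} By \eqref{dims}, as $m\to\infty$ the length of the subfiles of one group, divided by $\dim\mathcal X$, tends to
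\begin{align*}
\sum_{s=1}^Q(2Q-s+1)^us^v&=\sum_{i=0}^{Q-1}(Q+i+1)^u(Q-i)^v\\
&\le Q^{u+v}\sum_{i\ge0}\exp\Big(\frac uQ-i\Big)\\
&<4.31\,Q^{u+v}.
\end{align*}
For large $m$ we get $1/M\le1+8.62K\le10K$.
\end{proof}

\subsection{Lower Bounds}
Fix a scheme and put $\epsilon=R-N(1-M)$. All the transmissions $X^{\mathbf d}$ are functions of the same pair $(\W,P)$. Entropies are now measured in units of $F$ symbols of $\F_q$. We write $\tilde H$ and $\tilde I$ for quantities that are further conditioned on $P$.

Say that a transmission $X$ \emph{covers} $a\cdot\W$ if $\tilde H(a\cdot\W\mid X)\le M$. By \eqref{dec}, a transmission covers every function that is requested.

In a private scheme, every transmission covers every $a\cdot\W$. Indeed, by \eqref{priv} for users 1 and 2, the law of $(\W,X^{\mathbf d})$ depends only on $d_1$ and also only on $d_2$. So it does not depend on $\mathbf d$. Taking $\mathbf d'$ with $d_1'=a$ gives
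\begin{equation}
\tilde H(a\cdot\W| X^{\mathbf d})\le H(a\cdot\W| X^{\mathbf d})=H(a\cdot\W| X^{\mathbf d'})\le M. \label{cover}
\end{equation}

\begin{lem}
\label{tool}
Suppose $X$ covers $N$ linearly independent functions. Let $V$ be one of them and let $O$ be the tuple of the others. Then
\begin{enumerate}
\item[(a)] $\tilde H(V|X,O)\ge M-\epsilon$ and $\tilde I(V;O|X)\le\epsilon$. In particular, $\epsilon\ge0$.
\item[(b)] If user $k$ requests $V$, then $\tilde H(Z_k|X,O)\ge M-\epsilon$ and $\tilde H(Z_k|X,V)\le\epsilon$.
\item[(c)] If user $k$ requests a member of $O$, then $\tilde H(Z_k|X,O)\le\epsilon$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\tilde H(V,O|X)\ge N-R=NM-\epsilon$, while $\tilde H(O|X)\le(N-1)M$ and $\tilde H(V|X)\le M$. This gives (a). In (b), the pair $(X,Z_k)$ determines $V$. So $\tilde H(Z_k|X,O)\ge\tilde H(V|X,O)$, and
$$\tilde H(Z_k|X,V)=\tilde H(Z_k|X)-\tilde H(V|X)\le\epsilon .$$
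Part (c) follows from (b), applied to the requested member.
\end{proof}

We combine different transmissions by a standard chain argument. Suppose that $C_1,\dots,C_t$ each determine $C_0$, that $\tilde H(T_j|C_j)\ge M-\alpha$, and that $\tilde H(T_i|C_j)\le\beta$ for $i<j$. Then
$$\tilde H(T_j|T_{<j},C_0)\ge\tilde H(T_j|T_{<j},C_j)\ge M-\alpha-(j-1)\beta,$$
and therefore
\begin{equation}
\tilde H(T_1,\dots,T_t\mid C_0)\ge t(M-\alpha)-\tbinom t2\beta. \label{chain}
\end{equation}

\begin{thm}
\label{linear}
Every private scheme with linear placement satisfies
\begin{equation}
R\ge N(1-M)+\frac{2(LM-1)}{L(3L+1)}. \label{linbound}
\end{equation}
The same holds without privacy if $K\ge2N+2$. Consequently $M^p_{\rm lin}=1/L$, and $M_{\rm lin}=1/L$ for $K\ge 2N+2$.
\end{thm}

\begin{proof}
Put $U_n=W_n$ for $n\in[N]$, and $U_0=-\sum_nW_n$. Any $N$ of $U_0,\dots,U_N$ form a basis. For each user $k$, choose distinct $c_k,o_k\in\{0,\dots,N\}$. In the non-private case, let every value occur at least twice among the $c_k$. Up to a term that depends only on $P$, we can write
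$$Z_k=\sum_{n\ne o_k}A_{k,n}U_n,$$
where the matrices $A_{k,n}$ depend only on $P$.

List the $K(N-1)$ pairs $(k,n)$ with $n\notin\{c_k,o_k\}$ in any order, followed by the pair $(1,c_1)$. If the $j$-th pair is $(k,n)$, put $T_j=A_{k,n}U_0$. Let $X_j$ be the transmission when user $k$ requests $U_n$ and every other user $k'$ requests $U_{c_{k'}}$. Each $X_j$ covers all of $U_0,\dots,U_N$, either by privacy or by the choice of the $c_k$.

Let $A$ be a matrix depending on $P$, let $r\ne r'$, and let $O$ consist of the $N-1$ functions other than $U_r$ and $U_{r'}$. Given $O$, the vectors $AU_r$ and $AU_{r'}$ determine each other. By Lemma \ref{tool}(a), removing $O$ from the conditioning raises the entropy of either vector by at most $\epsilon$. Hence
\begin{equation}
\big|\tilde H(AU_r|X_j)-\tilde H(AU_{r'}|X_j)\big|\le\epsilon. \label{move}
\end{equation}

Now let $i\le j$, let $(k,n)$ be the $i$-th pair, and take $O=(U_r)_{r\ne n,o_k}$. By linearity,
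$$\tilde H(A_{k,n}U_n|X_j,O)=\tilde H(Z_k|X_j,O).$$
If $i=j$, user $k$ requests $U_n$. Then Lemma \ref{tool}(b) and \eqref{move} give $\tilde H(T_j|X_j)\ge M-2\epsilon$.

If $i<j$, user $k$ requests a member of $O$. Then Lemma \ref{tool}(a) and (c) give $\tilde H(A_{k,n}U_n|X_j)\le2\epsilon$, and \eqref{move} gives $\tilde H(T_i|X_j)\le3\epsilon$.

Given $P$, all the $T_j$ are functions of $U_0$. So \eqref{chain} yields
$$1\ge L(M-2\epsilon)-3\tbinom L2\epsilon,$$
which is \eqref{linbound}. Achievability of $1/L$ is the linear case of Lemma \ref{scheme}.
\end{proof}

\begin{thm}
\label{main}
Let $N\ge3$ and $K\ge2$, and allow arbitrary placement.
\begin{enumerate}
\item[(a)] With $Q=q^{N-2}$ and $\delta=1-\log_Q(Q-1)>0$,
$$K+1\le\frac1{M^{p*}}\le K+1+(N-2)Q^2K^{1-\delta}.$$
For fixed $q$ and $N$, as $K\to\infty$,
$$KM^{p*}\to1,\qquad M^{p*}/M^p_{\rm lin}\to N-1 .$$
The same limits hold for $M^*$ and $M_{\rm lin}$.
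\item[(b)] If $q=2$, then $M^{p*}>M^p_{\rm lin}$. More precisely,
$$1/M^{p*}\le L-\lfloor (N-1)/2\rfloor(K-1).$$
\item[(c)] If $K\ge(qu)^{(q+2)u}$ with $u=\lceil\log_2N\rceil$, then $M^{p*}\ge1/(10K)$. Hence $M^{p*}/M^p_{\rm lin}>(N-1)/10$.
\end{enumerate}
\end{thm}

\begin{proof}
Apply Lemma \ref{scheme} with $t=1$. For $\rho=q^j\le Q$,
$$\sum_{s<\rho}s^{v_j}\le(\rho-1)^{v_j+1}\le\rho^2K^{\log_\rho(\rho-1)}\le Q^2K^{1-\delta},$$
since $\log_\rho(\rho-1)$ increases with $\rho$. This gives the upper bound in (a).

The lower bound in (a) follows from the converses of \cite{YT,LLK}. We include a short proof, valid for all $N\ge2$. Let $O=(W_1,\dots,W_{N-1})$. For $1\le j\le K+1$, let $X_j$ be the transmission when the users $k<j$ request $W_1$ and the others request $W_N$. Take $T_j=Z_j$ for $j\le K$, and $T_{K+1}=W_N$. By Lemma \ref{tool}, inequality \eqref{chain} applies with $C_j=(X_j,O)$, $C_0=O$ and $\alpha=\beta=\epsilon$. Since $\tilde H(\W|O)=1$, we get
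$$1\ge(K+1)M-\tbinom{K+2}2\epsilon .$$
Thus $M^{p*}\le1/(K+1)$.

Without privacy, let the last $N-1$ users always request $W_1,\dots,W_{N-1}$, and run the same chain over $j\le K-N+1$. All files are then requested, so Lemma \ref{tool} still applies. This gives $M^{p*}\le M^*\le1/(K-N+1)$. The limits now follow from Theorem \ref{linear}.

For (b), note that $\sigma(2)=1$ when $q=2$. Apply Lemma \ref{scheme} with $\lfloor(N-1)/2\rfloor$ parts equal to 2, and one part equal to 1 if $N$ is even. Part (c) follows from Lemma \ref{scheme2}.
\end{proof}

\begin{rem}
For $N=2$ we have $L=K+1$. So $M^{p*}=M^p_{\rm lin}=1/(K+1)$, and three files are needed for a gap in the private threshold.
\end{rem}

\begin{thm}
\label{exact}
For $N\ge3$, every exact private scheme has $M\le1/(K+2)$. For $q=2$ and $N=3$, the supremum of $M$ over exact private schemes equals $1/(K+2)$.
\end{thm}

\begin{proof}
The second claim follows from the first and from Lemma \ref{scheme} with $t=1$.

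Consider an exact private scheme. Given $P$, keys and headers are constant, so $\tilde H(Z_k)\le M$ and $\tilde H(X)\le N(1-M)$. Given $B$, the pair $(\W,X')$ is independent of $P$. So $H(a\cdot\W|X)=\tilde H(a\cdot\W|X)$, and \eqref{cover} remains valid although the keys are not counted. Therefore Lemma \ref{tool} holds with $\epsilon=0$.

In particular, the members of any basis of linear functions are independent given $(X,P)$. Given $(X,P)$, the library is uniform on a set. This set is thus a Cartesian product in the coordinates of every basis.

Let $X_1$ and $X_2$ be the transmissions when all users request $W_1$ and when all request $W_2$. An intersection of Cartesian products is a Cartesian product. Hence the members of any basis are also independent given $(X_1,X_2,P)$.

Condition on $(X_1,X_2,P)$. By Lemma \ref{tool}(b), $W_1$ determines $Z_1$, and $Z_1$ determines $W_2$. As $W_1$ and $W_2$ are independent, $W_2$ is constant. For $n\ne2$, the functions $W_n$ and $W_n+W_2$ are then independent and determine each other, so $W_n$ is constant too. Thus $\tilde H(\W|X_1,X_2)=0$.

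Let $O=(W_1,\dots,W_{N-1})$, which contains $W_1$ and $W_2$. By Lemma \ref{tool}(c), each of $(X_1,O,P)$ and $(X_2,O,P)$ determines all the caches. By Lemma \ref{tool}(a), $\tilde H(X_i|O)\le1-M$ for $i=1,2$. Also $\tilde H(X_1,X_2|O)=1$. The first $K$ steps of the chain in Theorem \ref{main} now give
$$KM\le\tilde H(Z_1,\dots,Z_K|O)\le\tilde I(X_1;X_2|O)\le1-2M.\qedhere$$
\end{proof}

\subsection{Performance Comparison}
\begin{itemize}
\item The scheme of \cite{NR} serves file requests at rate $N(1-M)$ up to $M=1/L$. The linear case of Lemma \ref{scheme} serves all linear demands on the same range. By Theorem \ref{linear}, no linear placement can extend that range.
\item The scheme of \cite{LLK} reaches $1/(K+1)$ for file requests. Theorem \ref{main} reaches asymptotically the same memory for all linear demands, with privacy conditioned on the library.
\item The corner points of the LFR scheme in \cite{YT}, other than $(0,N)$, have $M\ge1$ and lie strictly above the cut-set line. Our rate is therefore strictly lower on all of $(0,M^{p*}]$.
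\item The factor $N-1$ concerns the memory range on which the cut-set bound is met. The additive rate gap guaranteed by \eqref{linbound} is small, and our schemes may need large files.
\end{itemize}

\section{Examples}
\label{examples}

\subsection{Example 1 ($q=2$, $N=3$, $K=2$)}
Take $\E=\F_8$, the single interval $\{1,2\}$, one variable $\omega$, and $m=2$. File $W_n$ consists of polynomials $x_n,z_{n,1},z_{n,2}$ of degree at most 1 and $y_n$ of degree at most 2. This makes 9 symbols of $\F_8$. The two Cartier operators are
$$\C_1(f)=\sqrt{f_0}+\sqrt{f_2}\,\omega,\qquad \C_2(f)=\sqrt{f_1}+\sqrt{f_3}\,\omega .$$
\begin{itemize}
\item Placement Phase: With $Y=\sum_n\theta_n^4y_n$, user $k$ stores its key and the two symbols of
$$\xi_0+S_{k,1}\xi_1+S_{k,2}\xi_2+\sum_n\theta_n^2z_{n,k}+\C_k(Y\xi_2).$$
The last term is the only nonlinear one.
\item Delivery Phase: Put $h_0=b_{1,2}^2+b_{2,2}^2\,\omega$. The server sends the header and
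\begin{align*}
\bar y_n&=y_n+h_0x_n,\\
\bar z_{n,k}&=z_{n,k}+b_{k,1}x_n+\C_k(h_1x_n),
\end{align*}
where $h_1=\sum_n\theta_n^4\bar y_n=Y+h_0\xi_2$. This makes 21 symbols.
\end{itemize}
We have
$$\sum_n\theta_n^2\,\C_k(h_1x_n)=\C_k(h_1\xi_2)=\C_k(Y\xi_2)+b_{k,2}\xi_2 .$$
Adding $\sum_n\theta_n^2\bar z_{n,k}$ to the cache therefore leaves $\xi_0+\gamma_k\xi_1+\gamma_k^3\xi_2$, which is $\gamma_k^{-1}\sum_nd_{k,n}x_n$.

The scheme achieves $(M,R)=(\frac29,\frac73)$, which lies on the cut-set line. By \eqref{linbound}, every private scheme with linear placement has $R\ge\frac73+\frac1{360}$ at this memory. For general $m$ the memory is $m/(4m+1)$, which tends to $\frac14$. The linear threshold is $\frac15$.

\subsection{Example 2 ($q=2$, $N=4$, $K=256$)}
Here $v_2=4$ and $\sigma(3)=1+(1+2^4+3^4)=99$. Lemma \ref{scheme} with $t=1$ gives $\frac1{356}\le M^{p*}\le\frac1{257}$. The linear threshold is $\frac1{769}$, with or without privacy.

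\section{Future Work}
We determined the threshold of private LFR exactly under linear placement, and asymptotically in $K$ under arbitrary placement. Its exact value for $N\ge3$ remains open. Theorem \ref{exact} covers exact schemes only, so for $q=2$ and $N=3$ we have proved just $\frac1{K+2}\le M^{p*}\le\frac1{K+1}$. We also do not know whether $M^{p*}$ has order $1/K$ when $K$ is polynomial in $N$.

\end{document}
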